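\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\setenumerate{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\zer}{\operatorname{zer}}

\title{Asymptotic regularity and strong convergence\\ for arbitrary families of mappings}
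\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the $W$-hyperbolic spaces that carry a Mann-type iteration which is
$(T_n)$-asymptotically regular for every sequence $(T_n)$ of nonexpansive mappings with a common
fixed point. They are the spaces in which nearest point problems for convex sets are well posed;
among Banach spaces, these are the reflexive, strictly convex spaces with the Kadec--Klee property.
When such a space is complete, the iteration can also be made strongly convergent.
Uniform quantitative bounds exist exactly in the uniformly convex spaces. There they are achieved
by a Tikhonov-Mann iteration whose anchor is selected among the earlier iterates. This iteration
has bounded quadratic variation in CAT(0) spaces, and its number of fluctuations is optimal, up to
absolute constants in the bound and in the accuracy, in every uniformly convex Banach space.
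\end{abstract}

\section{Introduction}

Bo\c{t} and Meier \cite{BotMei21} approximate a common fixed point of a sequence $(T_n)$ of
nonexpansive mappings of a Hilbert space by adding a Tikhonov term to the Krasnoselskii-Mann
iteration. Cheval \cite{Che23} carried their scheme over to $W$-hyperbolic spaces, where it reads
\begin{align}
    u_n = (1 - \beta_n) u + \beta_n x_n, \qquad
    x_{n + 1} = (1 - \lambda_n) u_n + \lambda_n T_n u_n, \label{eq:tm}
\end{align}
for a fixed anchor $u$. Two things are asked of such an iteration. The first is
$(T_n)$-asymptotic regularity,
\begin{align}
    \lim_{n \to \infty} d(x_n, T_n x_n) = 0, \label{eq:ar}
\end{align}
for which rates are computed in \cite{Che23}. The second is strong convergence, which is proved in
\cite{BotMei21} for Hilbert spaces and, in quantitative form, in \cite{Che24} for CAT(0) spaces.

All these results assume that $\sum_n d(T_{n + 1} u_n, T_n u_n) < \infty$, so that consecutive
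mappings become indistinguishable along the iteration. Some restriction on the family is unavoidable
for \eqref{eq:tm}. Indeed, suppose that $\sum_n (1 - \beta_n) = \infty$, take $u = x_0 = 1$ in
$\R$, and let $T_n = 0$ if $x_n \geq \frac12$ and $T_n = \Id$ otherwise. The first case occurs
infinitely often, so \eqref{eq:ar} fails. If the anchor is removed instead, strong convergence is
lost already in Hilbert spaces \cite{GenLin75}.

The known ways of forcing strong convergence are of two kinds. Those with a fixed anchor rest, in
Banach spaces, on Reich's theorem \cite{Rei80}. They need a smooth norm and a condition linking the
mappings to each other; see, for instance, \cite{AoyToy19}. Those of the second kind use
projections. The closest precedent of our work is the shrinking projection method of Takahashi,
Takeuchi and Kubota \cite{TakTakKub08}, a relative of the weak-to-strong convergence principle of
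Bauschke and Combettes \cite{BauCom01}. In Hilbert spaces, its proof gives both \eqref{eq:ar} and
strong convergence for an arbitrary family. It depends, however, on the convexity of the sets
$\set{z \mid d(y, z) \leq d(x, z)}$. This holds in the real Hilbert ball \cite{Kim10}, but fails in
general CAT(0) spaces and in $L^r$ for $r \neq 2$. The Banach space variant in \cite{MatTak08}
assumes smoothness and projects onto convex hulls of sets of approximate fixed points, which cannot
be obtained from finitely many values of the mapping.

We ask in which $W$-hyperbolic spaces both properties can be had when the mappings share a fixed
point and are otherwise unrelated. We allow every \emph{Mann-type method}: as in \eqref{eq:tm}, the
mapping $T_n$ is evaluated once, at step $n$, at a convex combination of the points seen so far,
but the combination may be chosen adaptively. Our answer has three parts.
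\begin{enumerate}[label=(\Alph*)]
    \item A method that is $(T_n)$-asymptotically regular for all such families exists if and only
    if the space is \emph{strongly convex}, meaning that all sequences minimizing the distance from
    a point to a convex set are Cauchy. In that case there is one whose iterates are also Cauchy
    (Theorem~\ref{thm:strong}).
    \item Bounds independent of the family exist if and only if the space is uniformly convex
    (Theorem~\ref{thm:uniform}). They are achieved by \eqref{eq:tm} with $\lambda_n = \frac12$,
    once $u$ is replaced at each step by an explicitly chosen earlier iterate
    (Theorem~\ref{thm:variation}). In CAT(0) spaces, for example, we obtain
    \begin{align*}
        \sum_{j} d(x_{n_j}, x_{n_{j + 1}})^2 \leq 6\, d(x_0, p)^2
    \end{align*}
    for all $n_0 < n_1 < \cdots$ and all common fixed points $p$.
    \item In a uniformly convex Banach space $X$ with modulus of convexity $\delta_X$, the least
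    possible bound on the number of $\eps$-fluctuations is $1 / \delta_X(\eps)$, up to absolute
    constants in front of $\delta_X$ and of $\eps$. The same iteration attains it
    (Theorem~\ref{thm:optimal}).
\end{enumerate}
No smoothness is assumed, and the positive results need only quasi-nonexpansive mappings.
Section~\ref{sec:fb} applies them to the forward-backward algorithm, with no condition on the
variation of the step sizes.

Some of the ingredients are old. Telescoping a uniformly convex function of the distance to a fixed
point is the classical proof of asymptotic regularity for the Krasnoselskii-Mann iteration (see
\cite{Leu07}), and it already bounds the residuals for arbitrary families. What is new in (B) is
the converse, and a choice of anchor that makes the same telescoping control the distances between
\emph{all} pairs of iterates. Adaptive weights for a fixed anchor were used in Hilbert spaces in
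\cite{HeXuDonMei24}. Our characterizations are similar in spirit to those of the Radon--Nikod\'ym
property and of superreflexivity by infinite games \cite{DevMat07}.

The quantitative questions come from proof mining \cite{Koh08}. Bounds on fluctuations are a
stronger form of information than the rates of metastability usually obtained there
\cite{KohSaf14}, and they yield such rates in their simplest form. This may be compared with the
rates in \cite{Che24} for \eqref{eq:tm}, and in \cite{KohSip21} for a single mapping of a uniformly
convex and uniformly smooth space.

\section{Preliminary notions}

\subsection{Quantitative notions}

Let $(a_n)$ be a sequence in a metric space $(X, d)$. It is \emph{$(T_n)$-asymptotically regular}
if $d(a_n, T_n a_n) \to 0$. A \emph{chain} of length $J$ is a system of indices
\begin{align*}
    k_1 < n_1 \leq k_2 < n_2 \leq \dots \leq k_J < n_J .
\end{align*}
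We say that $(a_n)$ has \emph{at most $N$ $\eps$-fluctuations} if every chain with
$d(a_{k_j}, a_{n_j}) \geq \eps$ for all $j$ has length at most $N$. If such an $N$ exists for every
$\eps > 0$, then $(a_n)$ is Cauchy.

A bound $N \in \N$ on the $\eps$-fluctuations gives a \emph{rate of metastability}. For
$f : \N \to \N$ put $\tilde f(n) = n + f(n)$. Then
\begin{align}
    \exists n \leq \tilde f^{(N)}(0)\ \forall i, j \in [n, n + f(n)]\
    \big(d(a_i, a_j) < \eps\big), \label{eq:meta}
\end{align}
since otherwise each of the intervals $[\tilde f^{(l)}(0), \tilde f^{(l + 1)}(0)]$,
$0 \leq l \leq N$, would contain a fluctuation.

\subsection{$W$-hyperbolic spaces}

A \emph{$W$-hyperbolic space} \cite{Koh05} is a metric space $(X, d)$ with a mapping
$W : X \times X \times [0, 1] \to X$, written $W(x, y, \lambda) = (1 - \lambda) x + \lambda y$,
such that for all $x, y, z, w \in X$ and $\lambda, \theta \in [0, 1]$:
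\begin{enumerate}[label=(W\arabic*), leftmargin=*]
    \item $d(z, (1 - \lambda) x + \lambda y) \leq (1 - \lambda) d(z, x) + \lambda d(z, y)$;
    \item $d((1 - \lambda) x + \lambda y, (1 - \theta) x + \theta y)
          = \abs{\lambda - \theta} d(x, y)$;
    \item $(1 - \lambda) x + \lambda y = \lambda y + (1 - \lambda) x$;
    \item $d((1 - \lambda) x + \lambda z, (1 - \lambda) y + \lambda w)
          \leq (1 - \lambda) d(x, y) + \lambda d(z, w)$.
\end{enumerate}
Convex subsets of real normed spaces and CAT(0) spaces are examples. From now on, $X$ is a
$W$-hyperbolic space. By (W1) and the triangle inequality,
\begin{align}
    d(x, (1 - \lambda) x + \lambda y) = \lambda d(x, y), \qquad
    d(y, (1 - \lambda) x + \lambda y) = (1 - \lambda) d(x, y), \label{eq:endpoints}
\end{align}
and by (W2) and (W4) the mapping $W$ is continuous. A set is \emph{convex} if it is closed under
$W$, and $\co S$ denotes the smallest convex set containing $S$. The closed balls $B(p, r)$ are
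convex by (W1). If $K$ is convex, then so is $\set{x \mid d(x, K) \leq \eta}$, by (W4).

\subsection{Strong and uniform convexity}

For a nonempty convex set $K$, a point $p$ and $\delta > 0$, let
\begin{align*}
    K_\delta(p) = \set{x \in K \mid d(x, p) \leq d(p, K) + \delta}.
\end{align*}

\begin{definition}
The space $X$ is called
\begin{enumerate}
    \item \emph{strongly convex} if $\lim_{\delta \to 0} \diam K_\delta(p) = 0$ for all such $K$
    and $p$;
    \item \emph{uniformly convex} if for every integer $k \geq 1$ there is $\kappa_k \in (0, 1]$
    such that, whenever $d(x, p), d(y, p) \leq k$ and $d(x, y) \geq \frac1k$,
    \begin{align*}
        d\big(\tfrac12 x + \tfrac12 y, p\big) \leq \max\set{d(x, p), d(y, p)} - \kappa_k .
    \end{align*}
\end{enumerate}
\end{definition}

Uniform convexity implies strong convexity, because $\diam K_\delta(p) \leq \frac1k$ when
$k \geq d(p, K) + 1$ and $\delta < \kappa_k$. For normed spaces, (ii) is the usual notion. Every
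$W$-hyperbolic space with a monotone modulus of uniform convexity $\eta$ in the sense of
\cite{Leu07} satisfies (ii) with $\kappa_k = \eta(k, k^{-2}) / (2k)$; this includes all CAT(0)
spaces. By a theorem of Fan and Glicksberg \cite{FanGli58} (see also \cite[Section~5.3]{Meg98}), a
Banach space is strongly convex if and only if it is reflexive, strictly convex and has the
Kadec--Klee property, that is, weak and norm convergence of sequences agree on its unit sphere.

\begin{lemma}\label{lem:segments}
Let $X$ be strongly convex, $x, y \in X$ and $z_s = (1 - s) x + s y$. Then
$(1 - \lambda) z_s + \lambda z_t = z_{(1 - \lambda) s + \lambda t}$ for all
$s, t, \lambda \in [0, 1]$. Hence the segment $\set{z_s \mid s \in [0, 1]}$ is convex, and
$s \mapsto d(z_s, p)$ is a convex function for every $p \in X$.
\end{lemma}
\begin{proof}
Put $r = (1 - \lambda) s + \lambda t$ and $D = d(x, y)$. By (W1) and \eqref{eq:endpoints}, both
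points lie in the convex set $K = B(x, rD) \cap B(y, (1 - r) D)$. All points of $K$ are at distance
exactly $rD$ from $x$. Thus $K = K_\delta(x)$ for every $\delta$, and $K$ is a singleton.
\end{proof}

Uniform convexity will be used in the following form.

\begin{definition}
A \emph{gauge of radius $R \in (0, \infty]$} is a pair $(\Phi, \psi)$ of nondecreasing functions
$[0, \infty) \to [0, \infty)$, each vanishing exactly at $0$, such that
\begin{align}
\begin{split}
    \Phi\big(d((1 - \lambda) x + \lambda y, p)\big) \leq{}&
    (1 - \lambda) \Phi(d(x, p)) + \lambda \Phi(d(y, p)) \\
    &- \lambda (1 - \lambda) \psi(d(x, y))
\end{split} \label{eq:gauge}
\end{align}
whenever $\lambda \in [0, 1]$ and $d(x, p), d(y, p) \leq R$.
\end{definition}

In CAT(0) spaces, $\Phi(t) = \psi(t) = t^2$ is a gauge of infinite radius. For a Banach space $X$
of dimension at least $2$ and $t \in [0, 2]$, let
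\begin{align*}
    \delta_X(t) = \inf\set{1 - \tfrac12 \norm{x + y} \;\middle|\;
    \norm{x}, \norm{y} \leq 1,\ \norm{x - y} \geq t}.
\end{align*}
If $X$ is \emph{$q$-uniformly convex}, that is, $\inf_{t > 0} \delta_X(t) / t^q > 0$, then
$\Phi(t) = t^q$, $\psi(t) = c t^q$ is a gauge of infinite radius for some $c > 0$ \cite{Xu91}. This
applies to $L^r$, $1 < r < \infty$, with $q = \max\set{2, r}$. We also need the inequalities of
Nordlander \cite{Nor60} and Figiel \cite{Fig76}: for an absolute constant $L \geq 1$,
\begin{align}
    \delta_X(t) \leq \frac{t^2}{4}, \qquad
    \frac{\delta_X(s)}{s^2} \leq L \frac{\delta_X(t)}{t^2} \qquad (0 < s \leq t \leq 2).
    \label{eq:figiel}
\end{align}
Estimates like the following are well known for norms \cite{Fig76, Xu91}; we prove the forms that
we use.

\begin{lemma}\label{lem:gauge}\mbox{}
\begin{enumerate}
    \item Every uniformly convex $W$-hyperbolic space has a gauge of infinite radius.
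    \item In a uniformly convex Banach space of dimension at least $2$, the functions
    $\Phi(t) = t^2$ and $\psi(t) = \frac{2}{L} \delta_X(\min\set{t / 2, 1})$ form a gauge of
    radius $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $m = \frac12 x + \frac12 y$, $a = d(x, p)$, $b = d(y, p)$, $c = d(m, p)$ and $t = d(x, y)$.
We may assume $t > 0$. In both parts $\Phi$ will be convex, and then it suffices to show
\begin{align}
    \tfrac12 \Phi(a) + \tfrac12 \Phi(b) - \Phi(c) \geq \tfrac12 \psi(t). \label{eq:midpoint}
\end{align}
Indeed, for $\lambda \leq \frac12$ Lemma~\ref{lem:segments} gives
$(1 - \lambda) x + \lambda y = (1 - 2\lambda) x + 2\lambda m$. So the left-hand side of
\eqref{eq:gauge} is at most
\begin{align*}
    (1 - 2\lambda) \Phi(a) + 2\lambda \Phi(c)
    \leq (1 - \lambda) \Phi(a) + \lambda \Phi(b) - \lambda \psi(t).
\end{align*}
The case $\lambda \geq \frac12$ is symmetric. In proving \eqref{eq:midpoint} we assume $a \geq b$.

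(i) We may suppose $(\kappa_k)$ nonincreasing. With $r_+ = \max\set{r, 0}$, put
\begin{align*}
    \Phi(r) = r^2 + \sum_{j = 0}^\infty \kappa_{j + 2}^{-2} (r - j)_+^2, \qquad
    \psi(t) = \kappa_{\lceil 1 / t \rceil}^2, \qquad \psi(0) = 0 .
\end{align*}
For $j \in \N$ let $A = (a - j)_+$, $B = (b - j)_+$, $C = (c - j)_+$ and $S = \frac12 (A + B)$.
By (W1) we have $0 \leq C \leq S$, hence
\begin{align}
\begin{split}
    \tfrac12 A^2 + \tfrac12 B^2 - C^2 &= (A - S)^2 + S^2 - C^2 \\
    &\geq (A - S)^2 + (S - C)^2 \geq \tfrac12 (A - C)^2 .
\end{split} \label{eq:squares}
\end{align}
Thus every summand of $\Phi$ contributes a nonnegative amount to the left-hand side of
\eqref{eq:midpoint}. Let $k = \lceil 1 / t \rceil$. If $a \leq k$, then $a - c \geq \kappa_k$ and
the summand $r^2$ contributes at least $\frac12 \kappa_k^2$. If $a > k$, take $j \in \N$ with
$j + 1 \leq a < j + 2$. Then $t \geq \frac{1}{j + 2}$, so $a - c \geq \kappa_{j + 2}$. Since
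$A \geq 1$, we get $A - C = \min\set{A, a - c} \geq \kappa_{j + 2}$, and the $j$-th summand
contributes at least $\frac12 \geq \frac12 \kappa_k^2$.

(ii) Take $p = 0$ and put $s = \frac12 (a + b)$. The left-hand side of \eqref{eq:midpoint} is
$E = \frac14 (a - b)^2 + s^2 - c^2$. If $a - b \geq t / 2$, then
$E \geq t^2 / 16 \geq \delta_X(t / 2)$. Otherwise $b > 0$, and $x' = (b / a) x$ satisfies
$\norm{x'} = b$ and $\norm{x' - y} > t / 2$. Therefore
\begin{align*}
    c \leq \tfrac12 (a - b) + \tfrac12 \norm{x' + y} \leq s - b\, \delta_X(t / (2b)).
\end{align*}
By \eqref{eq:figiel} and $b \leq 1$, we conclude that
$E \geq s (s - c) \geq b^2 \delta_X(t / (2b)) \geq \delta_X(t / 2) / L$.
\end{proof}

\section{Main results}

For a family $(T_n : X \to X)$, let $F = \bigcap_n \Fix(T_n)$. We call the family
\emph{admissible} if $F \neq \emptyset$ and
\begin{align*}
    d(T_n x, p) \leq d(x, p) \qquad \text{for all } n \in \N,\ x \in X,\ p \in F .
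\end{align*}
Every family of nonexpansive mappings with a common fixed point is admissible.

\begin{definition}
A \emph{Mann-type method} on $X$ is a deterministic rule which, given a starting point $u_0$ and
the values $y_i = T_i u_i$ for $i \leq n$, selects a point
\begin{align*}
    u_{n + 1} \in \co\set{u_0, y_0, \dots, y_n}.
\end{align*}
The rule may depend on $X$ in any way, but it knows the mappings only through these values.
\end{definition}

Examples are the Krasnoselskii-Mann iteration, the Halpern iteration anchored at its starting
point, and the sequence $(u_n)$ in \eqref{eq:tm} when $u = x_0$. If $T_i = \Id$ for $i < n$, then
every such method has $u_n = u_0$. So no rate of $(T_n)$-asymptotic regularity or of convergence
can hold for all families. Instead, we bound the \emph{number} of large residuals and of
fluctuations.

Let $(\Phi, \psi)$ be a gauge of radius $R$. The \emph{Tikhonov-Mann iteration with moving anchor}
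starts from $x_0 \in X$ and $g_0 = 0$. Given points $x_0, \dots, x_n$ and reals $g_0, \dots, g_n$,
let $(\sigma_n, \beta_n)$ be the lexicographically least maximizer of
\begin{align*}
    G_n(k, \beta) = (1 - \beta) g_k + \beta g_n + \beta (1 - \beta) \psi(d(x_k, x_n))
\end{align*}
over $k \in \set{0, \dots, n}$ and $\beta \in [0, 1]$, and set
\begin{align}
\begin{split}
    u_n &= (1 - \beta_n) x_{\sigma_n} + \beta_n x_n, \\
    x_{n + 1} &= \tfrac12 u_n + \tfrac12 T_n u_n, \\
    g_{n + 1} &= G_n(\sigma_n, \beta_n) + \tfrac14 \psi(r_n),
    \quad \text{where } r_n = d(u_n, T_n u_n).
\end{split} \label{eq:moving}
\end{align}
Since $G_n$ is quadratic in $\beta$, the maximization is explicit. Step $n$ costs one evaluation
of $T_n$ and $n + 1$ distance computations, and the earlier iterates must be stored. We have
$u_0 = x_0$, and $(u_n)$ is generated by a Mann-type method.

The first lemma says that $g_n$ is a lower bound, known to the iteration, on its progress towards
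the unknown points of $F$, and that the iteration cannot move without increasing this bound.

\begin{lemma}\label{lem:basic}
Let $(T_n)$ be admissible and let $p \in F$ satisfy $d(x_0, p) \leq R$. For all $n \in \N$:
\begin{enumerate}
    \item $\Phi(d(x_n, p)) + g_n \leq \Phi(d(x_0, p))$;
    \item $g_{n + 1} - g_n \geq \frac14 \psi(r_n)$;
    \item for all $k \leq n$ and $\beta \in [0, 1)$,
    \begin{align*}
        \beta\, \psi(d(x_k, x_n)) \leq g_n - g_k + \frac{g_{n + 1} - g_n}{1 - \beta}.
    \end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The ball $B(p, d(x_0, p))$ is convex and invariant under every $T_n$. It therefore contains
all of $x_n$, $u_n$ and $T_n u_n$, and \eqref{eq:gauge} applies to these points. Put
$D = \Phi(d(x_0, p))$. The claim is clear for $n = 0$. If it holds up to $n$, then
\begin{align*}
    \Phi(d(u_n, p)) &\leq (1 - \beta_n)(D - g_{\sigma_n}) + \beta_n (D - g_n)
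        - \beta_n (1 - \beta_n) \psi(d(x_{\sigma_n}, x_n)) \\
    &= D - G_n(\sigma_n, \beta_n).
\end{align*}
As $d(T_n u_n, p) \leq d(u_n, p)$, a second use of \eqref{eq:gauge} gives
\begin{align*}
    \Phi(d(x_{n + 1}, p)) \leq \Phi(d(u_n, p)) - \tfrac14 \psi(r_n) \leq D - g_{n + 1}.
\end{align*}

(ii) By maximality, $G_n(\sigma_n, \beta_n) \geq G_n(n, 1) = g_n$.

(iii) By maximality again,
\begin{align*}
    g_{n + 1} \geq G_n(k, \beta)
    = g_n + (1 - \beta) \big(g_k - g_n + \beta\, \psi(d(x_k, x_n))\big),
\end{align*}
and it remains to rearrange.
\end{proof}

The second lemma is the source of both converse implications. It turns an almost flat piece of a
sphere into a family on which a given method makes no progress.

\begin{lemma}\label{lem:adversary}
Let $K$ be nonempty and convex, $p \in X$, $\eps > 0$ and $N \in \N \cup \set{\infty}$. Suppose
that the positive numbers $\delta_n$, $n < N$, satisfy
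\begin{align*}
    \sum_{n < N} \delta_n \leq \eps \qquad \text{and} \qquad
    \diam K_{\delta_n}(p) > 4\eps \quad \text{for all } n < N .
\end{align*}
Then, for every Mann-type method and every $u_0 \in K$, there are nonexpansive mappings
$T_n : X \to X$ fixing $p$ such that $d(u_n, T_n u_n) \geq \eps$ for all $n < N$.
\end{lemma}
\begin{proof}
For $w \neq p$ define
\begin{align*}
    R_w z = (1 - \lambda(z)) p + \lambda(z) w, \qquad
    \lambda(z) = \min\set{1, \frac{d(z, p)}{d(w, p)}},
\end{align*}
and let $R_p$ be constantly $p$. By (W2) and \eqref{eq:endpoints}, the mapping $R_w$ is
nonexpansive, fixes $p$ and satisfies
\begin{align}
    d(R_w z, w) = \big(d(w, p) - d(z, p)\big)_+ . \label{eq:Rw}
\end{align}

Put $\eta_n = \sum_{i < n} \delta_i$. Let $n < N$ and suppose that $T_0, \dots, T_{n - 1}$ have
been chosen so that $d(y_i, K) \leq \eta_n$ for all $i < n$. They determine $u_n$. Since
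$\set{x \mid d(x, K) \leq \eta_n}$ is convex, we have $d(u_n, K) \leq \eta_n$, and so
$d(u_n, p) \geq d(p, K) - \eta_n$. Choose $w \in K_{\delta_n}(p)$ with $d(u_n, w) \geq 2\eps$ and
set $T_n = R_w$. By \eqref{eq:Rw},
\begin{align*}
    d(y_n, w) \leq \delta_n + \eta_n = \eta_{n + 1} \leq \eps .
\end{align*}
Hence $d(u_n, y_n) \geq \eps$ and $d(y_n, K) \leq \eta_{n + 1}$, and the construction continues.
For $n \geq N$ take $T_n = \Id$.
\end{proof}

\subsection{Uniform bounds in uniformly convex spaces}

\begin{theorem}\label{thm:variation}
Let $(\Phi, \psi)$ be a gauge of radius $R$, let $(T_n)$ be admissible, and suppose that
$d(x_0, p) \leq M \leq R$ for some $p \in F$ and some real $M$. Then the iteration
\eqref{eq:moving} has the following properties.
\begin{enumerate}
    \item $\sum_{n = 0}^\infty \psi(d(u_n, T_n u_n)) \leq 4 \Phi(M)$.
    \item For every chain, $\sum_j \psi(d(x_{k_j}, x_{n_j})) \leq 6 \Phi(M)$.
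    \item For every $\eps > 0$, the sequence $(x_n)$ has at most $6 \Phi(M) / \psi(\eps)$, and
    $(u_n)$ has at most $14 \Phi(M) / \psi(\eps / 2)$, $\eps$-fluctuations.
\end{enumerate}
In particular, $(u_n)$ is $(T_n)$-asymptotically regular, and so is $(x_n)$ if the mappings are
nonexpansive. If $X$ is complete, then $(x_n)$, $(u_n)$ and $(T_n u_n)$ converge to the same point.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}.(i) and (ii), the sequence $(g_n)$ is nondecreasing with values in
$[0, \Phi(M)]$. Summing Lemma~\ref{lem:basic}.(ii) gives (i).

Lemma~\ref{lem:basic}.(iii) with $\beta = \frac12$ yields
\begin{align*}
    \psi(d(x_{k_j}, x_{n_j})) \leq 2 (g_{n_j} - g_{k_j}) + 4 (g_{n_j + 1} - g_{n_j}).
\end{align*}
The intervals $[k_j, n_j]$ have disjoint interiors, and so do the intervals $[n_j, n_j + 1]$.
Summing over $j$ proves (ii), and with it the first bound in (iii).

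Next, $d(u_n, x_{n + 1}) = r_n / 2$ by \eqref{eq:endpoints}. Hence
$d(u_k, u_n) \leq 2 \max\set{d(x_{k + 1}, x_{n + 1}), r_k, r_n}$, and therefore
\begin{align*}
    \psi\big(\tfrac12 d(u_k, u_n)\big) \leq \psi(d(x_{k + 1}, x_{n + 1})) + \psi(r_k) + \psi(r_n).
\end{align*}
Along a chain the right-hand sides add up to at most $(6 + 4 + 4) \Phi(M)$. This gives the second
bound in (iii).

It follows that $r_n \to 0$ and that $(x_n)$ is Cauchy, so also $d(x_n, u_n) \to 0$. For
nonexpansive $T_n$ we have $d(x_n, T_n x_n) \leq 2 d(x_n, u_n) + r_n$. The remaining assertions
follow.
\end{proof}

\begin{example}
In a CAT(0) space, for every admissible family and every chain,
\begin{align*}
    \sum_{n = 0}^\infty d(u_n, T_n u_n)^2 \leq 4 M^2, \qquad
    \sum_j d(x_{k_j}, x_{n_j})^2 \leq 6 M^2 ,
\end{align*}
and $(x_n)$ satisfies \eqref{eq:meta} with $N = \lfloor 6 M^2 / \eps^2 \rfloor$. In a convex subset
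of $L^r$, $1 < r < \infty$, the same holds with the exponent $\max\set{2, r}$ in place of $2$ and
with constants depending only on $r$.
\end{example}

Even a much weaker uniform bound forces the space to be uniformly convex.

\begin{theorem}\label{thm:uniform}
For a $W$-hyperbolic space $X$, the following are equivalent.
\begin{enumerate}
    \item $X$ is uniformly convex.
    \item There are a Mann-type method and numbers $N(M, \eps) \in \N$, for $M, \eps > 0$, with
    the following property. If $(T_n)$ is admissible and $F$ meets $B(u_0, M)$, then $(u_n)$ has at
    most $N(M, \eps)$ $\eps$-fluctuations, and $d(u_n, T_n u_n) \geq \eps$ for at most $N(M, \eps)$
    indices $n$.
    \item There are a Mann-type method and numbers $N(M, \eps) \in \N$ with the following property.
    If the $T_n$ are nonexpansive and $F$ meets $B(u_0, M)$, then $d(u_n, T_n u_n) < \eps$ for some
    $n \leq N(M, \eps)$.
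\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) follows from Lemma~\ref{lem:gauge}.(i) and Theorem~\ref{thm:variation}, and
(ii)$\Rightarrow$(iii) is clear.

Assume (iii). If $X$ were not strongly convex, there would be $K$, $p$ and $\eps$ with
$\diam K_\delta(p) > 4\eps$ for all $\delta > 0$. Lemma~\ref{lem:adversary} with $N = \infty$ and
$\delta_n = 2^{-n - 1} \eps$ would then contradict (iii). So Lemma~\ref{lem:segments} is available.

Fix $k \geq 1$ and put
\begin{align*}
    \eps = \frac{1}{5k}, \qquad N = N(k, \eps) + 1, \qquad \kappa_k = \frac{\eps}{2N}.
\end{align*}
Suppose that $a = \max\set{d(x, p), d(y, p)} \leq k$ and $d(x, y) \geq \frac1k$, but
$d(z_{1/2}, p) > a - \kappa_k$, where $z_s = (1 - s) x + s y$. The segment
$K = \set{z_s \mid s \in [0, 1]}$ is convex, and for every $s$,
\begin{align*}
    d(z_s, p) \geq 2 d(z_{1/2}, p) - d(z_{1 - s}, p) > a - 2\kappa_k .
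\end{align*}
Thus $x, y \in K_{2\kappa_k}(p)$, and this set has diameter at least $5\eps$. Apply
Lemma~\ref{lem:adversary} with $u_0 = x$ and $\delta_n = 2\kappa_k$ for $n < N$. We obtain
$d(u_n, T_n u_n) \geq \eps$ for all $n \leq N(k, \eps)$, although $p \in F \cap B(u_0, k)$. This
contradicts (iii).
\end{proof}

\subsection{Optimal bounds in Banach spaces}

For a Banach space $X$, let $N_X(\eps)$ be the least $N$ for which some Mann-type method on $X$ has
the following property: whenever the $T_n : X \to X$ are nonexpansive and $F$ meets $B(u_0, 1)$,
the sequence $(u_n)$ is $(T_n)$-asymptotically regular and has at most $N$ $\eps$-fluctuations.

\begin{theorem}\label{thm:optimal}
Let $X$ be a uniformly convex Banach space of dimension at least $2$, and let
$0 < \eps \leq 10^{-3}$. Then
\begin{align*}
    \left\lfloor \frac{1}{16\, \delta_X(72 \eps)} \right\rfloor
    \leq N_X(\eps) \leq \frac{7L}{\delta_X(\eps / 4)} .
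\end{align*}
The upper bound is achieved by \eqref{eq:moving}. The lower bound holds already for families made
up of two linear projections of rank one and norm one.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:variation}.(iii) for the gauge of Lemma~\ref{lem:gauge}.(ii).

For the lower bound, put $t = 72 \eps \leq \frac{1}{12}$, $\delta = \delta_X(t)$ and
$\theta = 1 - 8\delta$. By \eqref{eq:figiel}, $8\delta \leq 2t^2 \leq t / 6$. Choose $x, y$ in the
unit ball with $\norm{x - y} \geq t$ and $\frac12 \norm{x + y} \geq 1 - 2\delta$. By convexity,
every point of the segment $[x, y]$ has norm at least $1 - 4\delta$. Let
\begin{align*}
    x' = \tfrac23 x + \tfrac13 y, \quad y' = \tfrac13 x + \tfrac23 y, \quad
    a = x' / \norm{x'}, \quad b = y' / \norm{y'}.
\end{align*}
Then $\norm{a - b} \geq t / 3 - 8\delta \geq t / 6$. Take functionals $a^*, b^*$ of norm one with
$a^*(a) = b^*(b) = 1$. Since $y' = 2x' - x$, we have $a^*(y') \geq 2 (1 - 4\delta) - 1 = \theta$,
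and so $a^*(b) \geq \theta$. Likewise, $b^*(a) \geq \theta$. Hence, on the cone
$C = \set{s a + s' b \mid s, s' \geq 0}$,
\begin{align}
    b^* \geq \theta a^* \qquad \text{and} \qquad a^* \geq \theta b^* . \label{eq:cone}
\end{align}
The projections $P z = a^*(z) a$ and $Q z = b^*(z) b$ have norm one, fix $0$ and map $C$ into $C$.

Consider a method as in the definition of $N_X(\eps)$, started at $u_0 = a$. We define the family in
phases $j = 0, \dots, J$, where $J = \lfloor 1 / (16 \delta) \rfloor$. During phase $j$ we use
$T_n = P$ if $j$ is even and $T_n = Q$ if $j$ is odd. The phase ends at its first index $n_j$ with
$\norm{u_{n_j} - y_{n_j}} \leq \eps$. This index exists, because the method is asymptotically
regular for the family in which the phase lasts forever. After phase $J$ we use $P$.

\textbf{Claim:} throughout phase $j$, the point $u_0$ and all the values $y_i$ obtained so far lie
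in the convex set $C \cap \set{a^* \geq \theta^j}$ if $j$ is even, and in
$C \cap \set{b^* \geq \theta^j}$ if $j$ is odd.

\textbf{Proof of claim:} We have $a^*(u_0) = 1$. Within a phase the property is preserved, since
$u_n$ is in the convex hull of the earlier points, $a^* \circ P = a^*$ and $b^* \circ Q = b^*$. It
passes from one phase to the next by \eqref{eq:cone}. \hfill $\blacksquare$

\medskip
For $j \leq J$ we have $\theta^j \geq 1 - 8\delta j \geq \frac12$. So the points $y_{n_j}$ are
alternately of the form $s a$ and $s' b$ with $s, s' \geq \frac12$. The norm $\norm{s a - s' b}$ is
at least $\abs{s - s'}$ and at least $s \norm{a - b} - \abs{s - s'}$. Averaging these bounds, we get
\begin{align*}
    \norm{s a - s' b} \geq \tfrac{s}{2} \norm{a - b} \geq t / 24 = 3\eps .
\end{align*}
Hence $\norm{u_{n_j} - u_{n_{j + 1}}} \geq \eps$ for all $j < J$.
\end{proof}

\subsection{Asymptotic regularity in strongly convex spaces}

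By Theorem~\ref{thm:uniform}, no uniform bounds exist beyond uniform convexity. The qualitative
conclusion nevertheless holds in a larger class of spaces. We reach it by a backtracking method,
organized like a finite injury construction in computability theory. It performs an exhaustive
search and is not meant to be efficient.

Fix an enumeration $\tau_0, \tau_1, \dots$ of all formal expressions built from the variables
$v_0, v_1, \dots$ by convex combinations with rational parameters. By repeating the expression
$v_0$ where necessary, we arrange that $\tau_c$ involves only $v_0, \dots, v_c$. Since $W$ is
continuous, for every sequence $(z_i)$ in $X$ the values $\tau_c(z_0, z_1, \dots)$, $c \in \N$, form
a dense subset of $\co\set{z_0, z_1, \dots}$.

Each step of the method receives a \emph{level} in $\set{1, 2, \dots, \infty}$. Suppose that $u_n$
and the levels of the steps before $n$ are known. For $j \in \N$, let $t_j(n)$ be the least
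$t \leq n$ such that none of the steps $t, \dots, n - 1$ has level at most $j$. Thus
\begin{align*}
    0 = t_0(n) \leq t_1(n) \leq t_2(n) \leq \dots \leq n .
\end{align*}
One may think of $u_{t_j(n)}$ as the current guess for the limit, at accuracy $2^{-j}$. After
computing $y_n = T_n u_n$, we define the level of step $n$ as the least $j \geq 1$ such that
\begin{align}
    d(y_n, u_{t_j(n)}) > 2^{-j}, \label{eq:level}
\end{align}
and as $\infty$ if there is no such $j$. If the level is $\infty$, we put $u_{n + 1} = u_n$. If it
is $j < \infty$, we put
\begin{align}
    u_{n + 1} = \tau_c(u_t, y_t, y_{t + 1}, \dots, y_n), \label{eq:backtrack}
\end{align}
where $t = t_{j - 1}(n)$ and $c$ is the number of steps of level $j$ among $t, \dots, n - 1$. As
$c \leq n - t$, all the variables of $\tau_c$ receive a value.

\begin{lemma}\label{lem:hull}
Let $j, n \in \N$ and $s = t_j(n)$. Then $u_n \in \co\set{u_s, y_s, \dots, y_{n - 1}}$. If $(T_n)$
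is admissible and $p \in F$, then $d(y_n, p) \leq d(u_s, p)$.
\end{lemma}
\begin{proof}
Note that $t_j(i) = s$ for all $i \in [s, n]$. We use induction on $n$, the case $s = n$ being
trivial. If $s < n$, then step $n - 1$ has a level $j' > j$. Either $j' = \infty$ and
$u_n = u_{n - 1}$, or $u_n \in \co\set{u_t, y_t, \dots, y_{n - 1}}$ with
$t = t_{j' - 1}(n - 1) \in [s, n - 1]$. The first assertion follows from the induction hypothesis
for $u_{n - 1}$ or for $u_t$. By induction, $y_s, \dots, y_{n - 1}$ lie in the ball
$B(p, d(u_s, p))$. Hence so does $u_n$, and then so does $y_n$.
\end{proof}

The case $j = 0$ shows that we have defined a Mann-type method.

\begin{theorem}\label{thm:strong}
For a $W$-hyperbolic space $X$, the following are equivalent.
\begin{enumerate}
    \item $X$ is strongly convex.
    \item For every admissible family and every starting point, the backtracking method generates
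    a sequence that is Cauchy and $(T_n)$-asymptotically regular.
    \item Some Mann-type method satisfies $\inf_n d(u_n, T_n u_n) = 0$ for every family of
    nonexpansive mappings with a common fixed point and every starting point.
\end{enumerate}
If $X$ is a Banach space, these hold if and only if $X$ is reflexive, strictly convex and has the
Kadec--Klee property.
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(iii) is clear. If (i) fails, then Lemma~\ref{lem:adversary} applies, for suitable
$K$, $p$ and $\eps$, with $N = \infty$ and $\delta_n = 2^{-n - 1} \eps$. This proves
(iii)$\Rightarrow$(i). The last sentence is the theorem of Fan and Glicksberg. It remains to prove
(i)$\Rightarrow$(ii). Fix $p \in F$.

\textbf{Claim:} each finite level occurs only finitely often.

\textbf{Proof of claim:} Otherwise, let $j$ be the least level that occurs infinitely often. There
is then a $t$ such that $t_{j - 1}(n) = t$ for all $n \geq t$. Consider the convex set
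\begin{align*}
    K = \co\set{u_t, y_t, y_{t + 1}, \dots},
\end{align*}
determined by the whole infinite run. By (i), there is $\delta > 0$ with
$\diam K_\delta(p) \leq 2^{-j}$.

Let $n_0 < n_1 < \cdots$ be the steps of level $j$ from $t$ on. By \eqref{eq:backtrack}, we have
$u_{n_c + 1} = \tau_c(u_t, y_t, y_{t + 1}, \dots)$ for every $c$, and these points are dense in
$K$. So we can choose $c$ such that $u_s \in K_\delta(p)$ for $s = n_c + 1$. For $n = n_{c + 1}$ we
have $t_j(n) = s$. Now $y_n \in K$, and $d(y_n, p) \leq d(u_s, p)$ by Lemma~\ref{lem:hull}. Thus
$y_n \in K_\delta(p)$, and $d(y_n, u_s) \leq 2^{-j}$. This contradicts \eqref{eq:level}, as step $n$
has level $j$. \hfill $\blacksquare$

\medskip
Let $j \geq 1$. By the claim, there is $s$ such that $t_j(n) = s$ for all $n \geq s$. No step
$n \geq s$ has level at most $j$, so $y_n \in B(u_s, 2^{-j})$ for all $n \geq s$. By
Lemma~\ref{lem:hull}, the same ball contains $u_n$ for all $n \geq s$. As $j$ is arbitrary, $(u_n)$
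is Cauchy and $d(u_n, y_n) \to 0$.
\end{proof}

In a Banach space one can also extrapolate, as inertial and over-relaxed methods do. This does not
enlarge the class of spaces.

\begin{proposition}
For a Banach space $X$, the implication (iii)$\Rightarrow$(i) of Theorem~\ref{thm:strong} remains
true if $u_{n + 1}$ may be selected anywhere in the affine hull of $u_0, y_0, \dots, y_n$.
\end{proposition}
\begin{proof}
Suppose that strong convexity fails for $K$ and $p$. Then $d(p, K) > 0$, and we may assume $p = 0$
and $d(0, K) = 1$. By the Hahn--Banach theorem, there is a functional $f$ of norm one with
$f \geq 1$ on $K$. Let $H = \set{f = 1}$. If $x \in K_\delta(0)$, then $x / f(x) \in H_\delta(0)$
and $\norm{x - x / f(x)} \leq \delta$. Hence there is $\eps > 0$ with $\diam H_\delta(0) > 2\eps$
for all $\delta > 0$. Let $Z$ be the set of points of norm one in $H$. We use the mappings $R_w$
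from the proof of Lemma~\ref{lem:adversary}, for which $R_w z = w$ when $\norm{z} \geq \norm{w}$.

If $Z$ contains two distinct points, start at one of them, and let $T_n = R_w$, where $w$ is the
one farther from $u_n$. Then all $u_n$ lie in $H$, and the residuals are at least half the distance
between the two points.

Otherwise $Z$ has at most one point. In this case $H$ is infinite-dimensional, since compactness
would otherwise give $\diam H_\delta(0) \to 0$. Start at $u_0 \in H \setminus Z$, and suppose that
the affine hull $A_n$ of $u_0, y_0, \dots, y_{n - 1}$ lies in $H \setminus Z$. Then
$\norm{u_n} > 1$, so
\begin{align*}
    \set{w \in H \mid \norm{w} < \norm{u_n},\ \norm{w - u_n} > \eps}
\end{align*}
is nonempty and open in $H$. It therefore contains a point $w$ outside the affine hull of
$A_n \cup Z$. With $T_n = R_w$ we get $y_n = w$ and $\norm{u_n - y_n} > \eps$, and $A_{n + 1}$
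again lies in $H \setminus Z$.
\end{proof}

\subsection{Identification of the limit}

For an arbitrary family, the limit need not lie in $F$, since a mapping may be used only once. It
does lie in $F$ in the usual situations. One of them is given by Condition (C1) of
\cite{LeuNicSip18}, which is also used in \cite{Che23}: for a sequence $(\gamma_n)$ of positive
reals,
\begin{align}
    d(T_m x, T_n x) \leq \frac{\abs{\gamma_m - \gamma_n}}{\gamma_n}\, d(T_n x, x)
    \qquad (m, n \in \N,\ x \in X). \label{eq:C1}
\end{align}

\begin{proposition}\label{prop:limit}
Let $X$ be complete and strongly convex, and let $(T_n)$ be an admissible family of continuous
mappings. Let $z$ be the limit of the backtracking method or, if $X$ has a gauge of infinite radius,
of the iteration \eqref{eq:moving}. Then $z \in F$ in each of the following cases:
\begin{enumerate}
    \item every mapping in the family occurs infinitely often;
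    \item \eqref{eq:C1} holds and $\limsup_n \gamma_n > 0$;
    \item the iteration is \eqref{eq:moving}, \eqref{eq:C1} holds, and
    $\sum_n \psi(c \min\set{1, \gamma_n}) = \infty$ for all $c > 0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $r_n = d(u_n, T_n u_n)$, so that $r_n \to 0$. Suppose that $T_m z \neq z$ for some $m$. By
continuity, $d(u_n, T_m u_n)$ has a positive limit. This is impossible in case (i). Under
\eqref{eq:C1},
\begin{align*}
    d(u_n, T_m u_n) \leq \left(2 + \frac{\gamma_m}{\gamma_n}\right) r_n
    \leq \frac{(2 + \gamma_m)\, r_n}{\min\set{1, \gamma_n}} .
\end{align*}
So there is $c > 0$ with $r_n \geq c \min\set{1, \gamma_n}$ for all large $n$. This contradicts
$r_n \to 0$ in case (ii), and Theorem~\ref{thm:variation}.(i) in case (iii).
\end{proof}

Case (i) puts no restriction on the order or the frequency of the mappings. It covers, for instance,
the metric projections onto countably many closed convex sets with a common point in a complete
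CAT(0) space. By contrast, plain products of three orthogonal projections of a Hilbert space, taken
in an arbitrary order, may fail to converge in norm \cite{KopMul14}.

In CAT(0) spaces, the iteration \eqref{eq:moving} selects the same solution as the shrinking
projection method does in Hilbert spaces, although it computes no projection.

\begin{proposition}\label{prop:nearest}
Let $X$ be a complete CAT(0) space, let $(T_n)$ be admissible, and let $z$ be the limit of
\eqref{eq:moving} for $\Phi(t) = \psi(t) = t^2$. Then
\begin{align*}
    d(x_0, z)^2 + d(z, p)^2 \leq d(x_0, p)^2 \qquad \text{for all } p \in F .
\end{align*}
In particular, if $z \in F$, then $z$ is the point of $F$ nearest to $x_0$.
\end{proposition}
\begin{proof}
Let $g = \lim_n g_n$. In Lemma~\ref{lem:basic}.(iii) take $k = 0$, let $n \to \infty$ and then let
$\beta \to 1$. This gives $d(x_0, z)^2 \leq g$. On the other hand, Lemma~\ref{lem:basic}.(i) gives
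$d(z, p)^2 + g \leq d(x_0, p)^2$.
\end{proof}

\section{The forward-backward algorithm with step sizes of arbitrary variation}\label{sec:fb}

Let $X$ be a Banach space and let $A : X \rightrightarrows X$ be \emph{$m$-accretive}. This means
that, for every $\gamma > 0$, the resolvent $J_{\gamma A} = (\Id + \gamma A)^{-1}$ is a
single-valued nonexpansive mapping defined on all of $X$. Let $B : X \to X$ be such that
$\Id - \bar\gamma B$ is nonexpansive for some $\bar\gamma > 0$. In a Hilbert space, these conditions
say that $A$ is maximally monotone and $B$ is $\bar\gamma / 2$-cocoercive. Assume that
$\zer(A + B) = \set{x \mid 0 \in A x + B x}$ is nonempty. For step sizes
$\gamma_n \in (0, \bar\gamma]$, put
\begin{align*}
    T_n = J_{\gamma_n A} \circ (\Id - \gamma_n B).
\end{align*}
In \cite{BotMei21, Che23}, the space is a Hilbert space, and the step sizes are bounded away from
zero and satisfy $\sum_n \abs{\gamma_{n + 1} - \gamma_n} < \infty$; in particular, they converge.
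With a moving anchor they may oscillate freely, or even tend to zero.

\begin{corollary}
Let $X$ be a uniformly convex Banach space with a gauge $(\Phi, \psi)$ of infinite radius. Suppose
that $\sum_n \psi(c \gamma_n) = \infty$ for all $c > 0$. This is the case if
$\limsup_n \gamma_n > 0$, or if $\psi(t)$ is a multiple of $t^q$ and $\sum_n \gamma_n^q = \infty$.
Then the iteration \eqref{eq:moving} converges strongly to a point of $\zer(A + B)$. It satisfies
the bounds of Theorem~\ref{thm:variation}, which do not depend on $(\gamma_n)$. If $X$ is a Hilbert
space and $\Phi(t) = \psi(t) = t^2$, the limit is the zero of $A + B$ nearest to $x_0$.
\end{corollary}
\begin{proof}
The mapping $\Id - \gamma_n B$ is a convex combination of $\Id$ and $\Id - \bar\gamma B$, so $T_n$
is nonexpansive. Moreover, $\Fix(T_n) = \zer(A + B)$, and the family is admissible.

To check \eqref{eq:C1}, let $y = T_n x$. Then $(x - y) / \gamma_n - B x \in A y$, that is,
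\begin{align*}
    y = J_{\gamma_m A} \Big(y + \frac{\gamma_m}{\gamma_n} (x - y) - \gamma_m B x\Big).
\end{align*}
As $J_{\gamma_m A}$ is nonexpansive,
$\norm{T_m x - y} \leq \abs{1 - \gamma_m / \gamma_n} \norm{x - y}$. Finally,
$\min\set{1, \gamma_n} \geq \gamma_n / \max\set{1, \bar\gamma}$. The assertions now follow from
Theorem~\ref{thm:variation} and Propositions~\ref{prop:limit}.(iii) and~\ref{prop:nearest}.
\end{proof}

\end{document}
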